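# A Short Proof of Boundary Stabilization and Observation for a Multi-dimensional Unstable Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unstable heat equation on a bounded $C^2$ domain. A nonempty open part of the boundary is held at zero temperature, and Neumann control acts on the remaining part, which has nonempty interior. Meng and Feng proved that a feedback with first order actuator dynamics stabilizes this system exponentially, whatever the multiplicities of the unstable eigenvalues. We give an elementary proof of their theorem and of the companion observer theorem. A stabilizing gain is written down from one Gram matrix and verified by one matrix identity. The closed loop is then solved by integrating three stable equations in succession. No controllability test, pole assignment, operator Sylvester equation or semigroup theory is used.

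**Key words.** Boundary stabilization, Gram matrix, observer, unstable heat equation.

**AMS subject classifications.** 93D15, 93C20, 93B07, 35K05.

## 1. Introduction

A heat equation with a linear source on a bounded domain has only finitely many modes that fail to decay. The classical way to stabilize it from the boundary is to check a rank condition for these modes and then reassign their eigenvalues [11]. Badra and Takahashi [2] give a general theory, in which the rank condition becomes a unique continuation property. Munteanu [8] constructs an explicit static feedback from a sum of weighted Gram matrices, and treats multiple eigenvalues by perturbing the operator.

A second approach passes the input and the output through first order dynamics. Feng, Lang and Liu [3] used it on general domains with simple eigenvalues. Meng and Feng [7] allowed arbitrary multiplicities. Their proof obtains a gain from the Hautus test and pole assignment, and decouples the loop by an operator Sylvester equation. Decay then follows from perturbation of analytic semigroups, a spectral computation and a theorem on triangular generators. Recently, Natarajan and Paunonen [9] treated abstract parabolic systems with finite-dimensional filters, assuming that the unstable part is controllable and observable. They also use a similarity transformation, analytic semigroups and a test of Hautus type.

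This paper proves Theorems 3.2 and 5.1 of [7] without these tools. Two observations make this possible.

- The eigenfunction traces, multiplied by suitable exponentials in time, are always linearly independent. When the exponents include the actuator constant, their Gram matrix gives the gain and the resulting poles in closed form.
- Only the unstable modes need to be decoupled from the actuator. The other modes do not enter the feedback, so no closed-loop generator has to be constructed. One scalar inequality handles them for both the controller and the observer.

The ingredients have a history. Stabilization by an inverse Gramian is Bass's method [1]; see [12] for groups and [6] for a related construction on the unstable part of a system. Our two changes of variables are finite-rank truncations of those in [3, 7]. The energy inequality in Section 2 and the extension by zero in the Appendix are classical. Our contribution is the short proof obtained by combining them, and we prove each one in the form needed.

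Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain whose $C^2$ boundary $\Gamma$ is the disjoint union of $\Gamma_0$ and $\Gamma_1$. We assume that $\Gamma_0$ is nonempty and open in $\Gamma$, and that $\Gamma_1$ has nonempty interior in $\Gamma$. The last condition is explicit in [3] and left unstated in [7]. Remark 7.1 covers every other $\Gamma_1$ for which the theorem can hold. For $\mu>0$ and the outward normal $\nu$, the plant is

$$
\begin{cases}
w_t=\Delta w+\mu w&\text{in }\Omega\times(0,\infty),\\
w=0&\text{on }\Gamma_0\times(0,\infty),\\
\partial_\nu w=u,\quad y=w&\text{on }\Gamma_1\times(0,\infty),
\end{cases}\tag{1.1}
$$

with input $u$ and output $y$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $L^2(\Omega)$, and add the subscript $\Gamma_1$ in $L^2(\Gamma_1)$. Let $V=\{f\in H^1(\Omega):f|_{\Gamma_0}=0\}$, with norm $\|\nabla f\|$. The mixed Laplacian has an orthonormal eigenbasis $\{\phi_k\}\subset V$ of $L^2(\Omega)$:

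$$
\langle\nabla\phi_k,\nabla f\rangle=-\lambda_k\langle\phi_k,f\rangle\quad(f\in V),
\qquad 0>\lambda_1\ge\lambda_2\ge\cdots\to-\infty. \tag{1.2}
$$

The functions $|\lambda_k|^{-1/2}\phi_k$ form an orthonormal basis of $V$. By the trace inequality, $f\mapsto\langle g,f\rangle_{\Gamma_1}$ is a functional on $V$ of norm at most $C\|g\|_{\Gamma_1}$. Bessel's inequality therefore gives

$$
\sum_{k\ge1}\frac{\langle g,\phi_k\rangle_{\Gamma_1}^2}{|\lambda_k|}\le C\|g\|_{\Gamma_1}^2,
\qquad g\in L^2(\Gamma_1). \tag{1.3}
$$

**Assumption 1.1.** The integer $N\ge1$ satisfies $\lambda_N+\mu\ge0$ and $\delta:=-(\lambda_{N+1}+\mu)>0$.

A *solution* of (1.1) is a function $w\in C([0,\infty);L^2(\Omega))$ whose coefficients $w_k=\langle w,\phi_k\rangle$ satisfy

$$
\dot w_k=(\lambda_k+\mu)w_k+\langle u,\phi_k\rangle_{\Gamma_1},\qquad k\ge1. \tag{1.4}
$$

This is the usual mild solution, written in the eigenbasis. An interior source $f$ adds $\langle f,\phi_k\rangle$ to the right side. Differential equations in time are understood in integrated form.

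Section 2 constructs the gain and estimates the stable modes. Section 3 proves the stabilization theorem. Sections 4 and 5 treat the observer, and Section 6 concludes. The Appendix proves the unique continuation lemma.

Throughout, $C$ denotes constants independent of time, initial data and inputs. A scalar added to a matrix stands for that multiple of the identity.

## 2. Preliminaries for the feedback design

Fix $\alpha>0$. As in [7], suppose that

$$
d_k:=\alpha+\mu+\lambda_k\ne0,\qquad k\ge1. \tag{2.1}
$$

Assumption 1.1 gives $d_1,\dots,d_N\ge\alpha$. Define $B_v:\mathbb R^N\to L^2(\Gamma_1)$ by $B_vc=\sum_{j\le N}c_j\phi_j|_{\Gamma_1}$, so that $B_v^*g=(\langle g,\phi_j\rangle_{\Gamma_1})_{j\le N}$. Put

$$
\Lambda_N=\operatorname{diag}(\lambda_j+\mu)_{j\le N},\qquad
D=\Lambda_N+\alpha,\qquad
G=B_v^*B_v=\big(\langle\phi_i,\phi_j\rangle_{\Gamma_1}\big)_{i,j\le N}.
$$

The feedback of [7] is stated in terms of the weak solution $\zeta_g\in V$ of

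$$
\Delta\zeta_g=-(\alpha+\mu)\zeta_g\ \text{ in }\Omega,\qquad
\zeta_g|_{\Gamma_0}=0,\qquad \partial_\nu\zeta_g|_{\Gamma_1}=g\in L^2(\Gamma_1).
$$

Testing with $\phi_k$ shows that this problem is equivalent to

$$
\langle\zeta_g,\phi_k\rangle=-d_k^{-1}\langle g,\phi_k\rangle_{\Gamma_1},\qquad k\ge1. \tag{2.2}
$$

These coefficients define an element of $V$, by (1.3) and the boundedness of $\lambda_k/d_k$. Hence the input matrix of [7] is

$$
F_N:=\big(\langle\zeta_{\phi_i},\phi_k\rangle\big)_{k,i\le N}=-D^{-1}G. \tag{2.3}
$$

The matrix $G$ may be singular. Dividing its entries by $d_i+d_j$ removes this difficulty.

**Lemma 2.1.** *Under Assumption 1.1 and (2.1), the matrix*

$$
Q=\left(\frac{\langle\phi_i,\phi_j\rangle_{\Gamma_1}}{d_i+d_j}\right)_{i,j\le N}
$$

*is positive definite, and $L_N=Q^{-1}D$ satisfies*

$$
\Lambda_N+F_NL_N=-L_N^{-1}(\alpha+D)L_N. \tag{2.4}
$$

*In particular, $\Lambda_N+F_NL_N$ is Hurwitz, with eigenvalues $-\alpha-d_1,\dots,-\alpha-d_N$.*

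*Proof.* For $c\in\mathbb R^N$,

$$
c^\top Qc=\int_0^\infty\Big\|\sum_{j\le N}c_je^{-d_jt}\phi_j\Big\|_{\Gamma_1}^2dt\ge0.
$$

Suppose that the integral is zero. Exponentials with distinct rates are linearly independent, so $\sum_{j\le N,\ \lambda_j=\lambda}c_j\phi_j$ vanishes on $\Gamma_1$ for each eigenvalue $\lambda$. By Lemma 7.1 it vanishes in $\Omega$, and thus $c=0$.

By definition, $G=DQ+QD$. Therefore

$$
F_NL_N=-D^{-1}(DQ+QD)Q^{-1}D=-D-L_N^{-1}DL_N.
$$

Adding $\Lambda_N=D-\alpha$ gives (2.4). $\square$

The next lemma is the only estimate needed for the infinitely many stable modes.

**Lemma 2.2.** *Under Assumption 1.1, let $0<\omega<\delta$ and $u\in L^2_{\rm loc}([0,\infty);L^2(\Gamma_1))$. Let $w_k$, $k>N$, solve (1.4) with square summable initial values. Then $r=\sum_{k>N}w_k\phi_k$ belongs to $C([0,\infty);L^2(\Omega))\cap L^2_{\rm loc}([0,\infty);V)$, and*

$$
e^{2\omega t}\|r(t)\|^2+\int_0^te^{2\omega s}\|\nabla r(s)\|^2ds
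\le C\Big(\|r(0)\|^2+\int_0^te^{2\omega s}\|u(s)\|_{\Gamma_1}^2ds\Big). \tag{2.5}
$$

*Proof.* Let $\varepsilon=(\delta-\omega)/|\lambda_{N+1}|\in(0,1)$. Then $\mu+\omega=(1-\varepsilon)|\lambda_{N+1}|$, so $\lambda_k+\mu+\omega\le-\varepsilon|\lambda_k|$ for $k>N$. With $z_k=e^{\omega t}w_k$ and $g_k=e^{\omega t}\langle u,\phi_k\rangle_{\Gamma_1}$,

$$
\frac{d}{dt}z_k^2\le-2\varepsilon|\lambda_k|z_k^2+2z_kg_k
\le-\varepsilon|\lambda_k|z_k^2+\frac{g_k^2}{\varepsilon|\lambda_k|}.
$$

Integration gives

$$
z_k(t)^2+\varepsilon\int_0^t|\lambda_k|z_k^2\,ds\le z_k(0)^2+\frac1\varepsilon\int_0^t\frac{g_k^2}{|\lambda_k|}\,ds.
$$

The right side is nondecreasing in $t$, and it is summable in $k$ by (1.3). So the series for $r$ converges in $L^2(\Omega)$ locally uniformly in $t$, and also in $L^2_{\rm loc}([0,\infty);V)$. Summing over $k>N$ proves (2.5). $\square$

## 3. State feedback

For a real matrix $L_N=(l_{ij})_{i,j\le N}$, the closed-loop system of [7] is

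$$
\begin{cases}
w_t=\Delta w+\mu w\ \text{ in }\Omega,\qquad w|_{\Gamma_0}=0,\qquad\partial_\nu w|_{\Gamma_1}=v,\\[1mm]
\displaystyle v_t=-\alpha v-\sum_{i,j\le N}l_{ji}\,\langle w-\zeta_v,\phi_i\rangle\,\phi_j\ \text{ on }\Gamma_1.
\end{cases}\tag{3.1}
$$

Its state space is $\mathcal H=L^2(\Omega)\times L^2(\Gamma_1)$. Write

$$
M=\Lambda_N+F_NL_N,\qquad
\omega_0=\min\Big\{\alpha,\ \delta,\ -\max_{s\in\sigma(M)}\operatorname{Re}s\Big\}.
$$

Then $\omega_0>0$ exactly when $M$ is Hurwitz.

**Theorem 3.1.** *Let Assumption 1.1 hold, and let $\alpha>0$ satisfy (2.1).*

*(i) There is a matrix $L_N$ for which $M$ is Hurwitz. One choice is $L_N=Q^{-1}D$, which gives $\omega_0=\min\{\alpha,\delta\}$.*

*(ii) Let $L_N$ be any matrix for which $M$ is Hurwitz. For each initial state in $\mathcal H$, system (3.1) has exactly one solution $(w,v)\in C([0,\infty);\mathcal H)$. For each $0<\omega<\omega_0$ there is a constant $C$ such that*

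$$
\|(w(t),v(t))\|_{\mathcal H}\le Ce^{-\omega t}\|(w(0),v(0))\|_{\mathcal H},\qquad t\ge0.
$$

*Proof.* Part (i) is Lemma 2.1. For (ii), put

$$
W=(w_1,\dots,w_N)^\top,\qquad r=\sum_{k>N}w_k\phi_k,\qquad Z=W+D^{-1}B_v^*v. \tag{3.2}
$$

By (2.2), the second equation of (3.1) reads $\dot v=-\alpha v-B_vL_NZ$. Whenever it holds, (2.3) and $\Lambda_N+\alpha=D$ give

$$
\dot Z-MZ=\dot W-\alpha D^{-1}B_v^*v-\Lambda_NZ=\dot W-\Lambda_NW-B_v^*v.
$$

The last expression vanishes exactly when the first $N$ equations of (1.4) hold with $u=v$. Thus the boundedly invertible substitution $(w,v)\mapsto(Z,v,r)$ turns (3.1) into the equivalent system

$$
\begin{cases}
\dot Z=MZ,\\
\dot v=-\alpha v-B_vL_NZ,\\
\dot w_k=(\lambda_k+\mu)w_k+\langle v,\phi_k\rangle_{\Gamma_1},\qquad k>N.
\end{cases}\tag{3.3}
$$

The first two lines have the unique solution

$$
Z(t)=e^{Mt}Z(0),\qquad v(t)=e^{-\alpha t}v(0)-\int_0^te^{-\alpha(t-s)}B_vL_NZ(s)\,ds.
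$$

The third line then determines $r$, which is continuous by Lemma 2.2. This proves existence and uniqueness.

Let $R=\|(w(0),v(0))\|_{\mathcal H}$ and $\omega<\omega'<\omega_0$. The two formulas above give $|Z(t)|+\|v(t)\|_{\Gamma_1}\le CRe^{-\omega't}$, and (3.2) gives the same bound for $W$. The right side of (2.5), with $u=v$, is then at most $CR^2$. Hence $\|r(t)\|\le CRe^{-\omega t}$. $\square$

**Remark 3.1.** No gain in (3.1) yields a decay rate larger than $\min\{\alpha,\delta\}$. Indeed, $(e^{-\delta t}\phi_{N+1},0)$ is always a solution. Also, an initial state $(0,g)$ with $g\ne0$ and $B_v^*g=0$ gives $Z=0$ and $v=e^{-\alpha t}g$.

**Remark 3.2.** Condition (2.1) serves only to define $\zeta_g$. If we define $F_N=-D^{-1}G$ and write the feedback as $\dot v=-\alpha v-B_vL_N(W+D^{-1}B_v^*v)$, the same proof works for every $\alpha>0$.

## 4. Preliminaries for the observer design

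The estimation error in Section 5 will satisfy

$$
\begin{cases}
\displaystyle\tilde w_t=\Delta\tilde w+\mu\tilde w-\sum_{j\le N}\eta_j\phi_j,\qquad
\tilde w|_{\Gamma_0}=0,\qquad\partial_\nu\tilde w|_{\Gamma_1}=0,\\
\tilde p_t=-\alpha\tilde p+\tilde w|_{\Gamma_1}-B_vD^{-1}\eta,\qquad\eta=L_N^\top B_v^*\tilde p.
\end{cases}\tag{4.1}
$$

The source acts only on the first $N$ modes. By Lemma 2.2, every solution therefore has $\tilde w\in L^2_{\rm loc}([0,\infty);V)$, so the trace is well defined. This system is again a cascade, now starting from the stable modes.

**Lemma 4.1.** *Let Assumption 1.1 and (2.1) hold, and let $M$ be Hurwitz. For each initial state in $\mathcal H$, system (4.1) has exactly one solution in $C([0,\infty);\mathcal H)$. For each $0<\omega<\omega_0$,*

$$
\|(\tilde w(t),\tilde p(t))\|_{\mathcal H}\le Ce^{-\omega t}\|(\tilde w(0),\tilde p(0))\|_{\mathcal H}.
$$

*Proof.* Put

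$$
E=(\tilde w_1,\dots,\tilde w_N)^\top,\qquad r=\sum_{k>N}\tilde w_k\phi_k,\qquad\rho=\tilde p-B_vD^{-1}E.
$$

The first $N$ modal equations are $\dot E=\Lambda_NE-\eta$. Whenever they hold,

$$
\dot\rho+\alpha\rho=\tilde p_t+\alpha\tilde p-B_vE+B_vD^{-1}\eta.
$$

Moreover, $\tilde w|_{\Gamma_1}=B_vE+r|_{\Gamma_1}$, and (2.3) gives $\eta=L_N^\top B_v^*\rho-(F_NL_N)^\top E$. Hence (4.1) is equivalent to

$$
\begin{cases}
\dot{\tilde w}_k=(\lambda_k+\mu)\tilde w_k,\qquad k>N,\\
\dot\rho=-\alpha\rho+r|_{\Gamma_1},\\
\dot E=M^\top E-L_N^\top B_v^*\rho.
\end{cases}
$$

Lemma 2.2 and variation of constants determine continuous $r$, $\rho$ and $E$ uniquely, in that order.

Let $R$ be the norm of the initial state. The trace inequality and (2.5) with $u=0$ give

$$
\|r(t)\|\le CRe^{-\omega t},\qquad\int_0^\infty e^{2\omega s}\|r(s)\|_{\Gamma_1}^2ds\le CR^2.
$$

By the Cauchy–Schwarz inequality,

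$$
e^{\omega t}\|\rho(t)\|_{\Gamma_1}\le\|\rho(0)\|_{\Gamma_1}+\int_0^te^{-(\alpha-\omega)(t-s)}e^{\omega s}\|r(s)\|_{\Gamma_1}ds\le CR.
$$

Finally, $\|e^{M^\top t}\|\le Ce^{-\omega't}$ for some $\omega'>\omega$, so variation of constants gives $|E(t)|\le CRe^{-\omega t}$. These three bounds prove the estimate. $\square$

## 5. Observer design

In [7] the output of (1.1) is passed through the sensor

$$
p_t=-\alpha p+w|_{\Gamma_1},\qquad y_p=B_v^*p. \tag{5.1}
$$

The observer proposed there is

$$
\begin{cases}
\displaystyle\hat w_t=\Delta\hat w+\mu\hat w+\sum_{j\le N}\eta_j\phi_j,\qquad
\hat w|_{\Gamma_0}=0,\qquad\partial_\nu\hat w|_{\Gamma_1}=u,\\
\displaystyle\hat p_t=-\alpha\hat p+\hat w|_{\Gamma_1}+\sum_{j\le N}\eta_j\xi_j|_{\Gamma_1},\qquad
\eta=L_N^\top(y_p-B_v^*\hat p).
\end{cases}\tag{5.2}
$$

Here $\xi_j$ solves $(\Delta+\alpha+\mu)\xi_j=\phi_j$ with $\xi_j|_{\Gamma_0}=0$ and $\partial_\nu\xi_j|_{\Gamma_1}=0$. By (1.2) and (2.1), this means $\xi_j=\phi_j/d_j$.

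**Theorem 5.1.** *Let Assumption 1.1 hold, let $\alpha>0$ satisfy (2.1), and let $L_N$ make $M$ Hurwitz, for example $L_N=Q^{-1}D$. Let $u\in L^2_{\rm loc}([0,\infty);L^2(\Gamma_1))$. For each initial state in $\mathcal H^2$, the system formed by (1.1), (5.1) and (5.2) has exactly one solution $(w,p,\hat w,\hat p)\in C([0,\infty);\mathcal H^2)$. For every $0<\omega<\omega_0$,*

$$
\lim_{t\to\infty}e^{\omega t}\big\|(w(t)-\hat w(t),\,p(t)-\hat p(t))\big\|_{\mathcal H}=0.
$$

*Proof.* Equations (1.4) and Lemma 2.2 give a unique $w$, with trace in $L^2_{\rm loc}([0,\infty);L^2(\Gamma_1))$. Variation of constants then gives a unique continuous $p$.

Since $\sum_j\eta_j\xi_j|_{\Gamma_1}=B_vD^{-1}\eta$, a pair $(\hat w,\hat p)$ solves (5.2) if and only if $(w-\hat w,p-\hat p)$ solves (4.1). Apply Lemma 4.1 with an exponent strictly between $\omega$ and $\omega_0$. $\square$

## 6. Conclusions

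The stabilization and observer theorems of [7] follow from the identity $G=DQ+QD$, the positivity of $Q$ and one scalar differential inequality. When $\Gamma_1$ has nonempty interior, the only background needed is the eigenbasis of the Laplacian, the basic properties of $H^1$ traces and the analyticity of harmonic functions. The proof covers every gain for which $\Lambda_N+F_NL_N$ is Hurwitz. It also supplies an explicit gain that achieves every decay rate below $\min\{\alpha,\delta\}$, a threshold that no gain in (3.1) can exceed.

## 7. Appendix

We use Weyl's lemma in the following form: a locally integrable function that is harmonic in the sense of distributions agrees almost everywhere with a real analytic function (see [4]).

**Lemma 7.1.** *Let $\Gamma_1$ have nonempty interior in $\Gamma$. Suppose that $\lambda<0$ and $\psi\in V$ satisfy*

$$
\langle\nabla\psi,\nabla f\rangle=-\lambda\langle\psi,f\rangle\quad(f\in V),\qquad\psi|_{\Gamma_1}=0. \tag{7.1}
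$$

*Then $\psi=0$.*

*Proof.* The trace of $\psi$ vanishes on all of $\Gamma$, so its extension by zero belongs to $H^1(\mathbb R^n)$. Choose an open ball $U$ centered on $\Gamma$ with $U\cap\Gamma\subset\Gamma_1$, and set $\Omega'=\Omega\cup U$.

Every $f\in C_c^\infty(\Omega')$ restricts to an element of $V$. By (7.1), the extension therefore satisfies $\Delta\psi=\lambda\psi$ in $\Omega'$ in the sense of distributions. Thus

$$
h(x,s)=e^{s\sqrt{-\lambda}}\,\psi(x)
$$

is harmonic, and hence analytic, on the connected open set $\Omega'\times\mathbb R$. It vanishes on the nonempty open subset $(U\setminus\overline\Omega)\times\mathbb R$, so it vanishes identically. $\square$

**Remark 7.1.** The literal wording of [7] also permits a set $\Gamma_1$ with empty interior. If every $f\in V$ has zero trace on $\Gamma_1$, then $F_N=0$ and no gain makes $\Lambda_N+F_NL_N$ Hurwitz. This case must therefore be excluded.

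In every other case, Theorems 3.1 and 5.1 remain true. Their proofs use the interior of $\Gamma_1$ only through Lemma 7.1, so it suffices to extend that lemma.

Let $f_0\in V$ have nonzero trace, and let $\psi$ satisfy (7.1). Then $\psi\in H_0^1(\Omega)$ solves $\Delta\psi=\lambda\psi$ in a $C^2$ domain, so $\psi\in H^2(\Omega)\cap C^1(\overline\Omega)$ [5, Chapters 8 and 9]. Take $f=\chi f_0$ in (7.1), with $\chi\in C_c^\infty(\mathbb R^n)$ arbitrary. Green's formula gives $\int_\Gamma\chi f_0\,\partial_\nu\psi=0$. Hence $\partial_\nu\psi=0$ almost everywhere on the set $\{f_0\ne0\}\subset\Gamma$, which has positive surface measure. Let $x_0$ be a density point of this set.

We now use [10, Theorem 1.1]. Let $O$ be a Lipschitz domain and $U$ a ball centered on $\partial O$. Suppose that $\Sigma=U\cap\partial O$ is a Lipschitz graph whose slope is below a dimensional constant. Let $h\in C(\overline O)$ be harmonic in $O$ and vanish on $\Sigma$. The theorem states that if $\partial_\nu h$ vanishes on a subset of $\Sigma$ of positive surface measure, then $h=0$.

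Apply this to $h(x,s)=e^{s\sqrt{-\lambda}}\psi(x)$ on $O=\Omega\times(-1,1)$, with a small ball about $(x_0,0)$. It follows that $\psi=0$.
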